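\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Byzantine Multi-Agent Optimization with Lists:\\ The Optimal Randomized Exponent Is Twice the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents holds a convex cost function on $\R^d$ with a non-empty compact set of minimizers, and up to $f$ agents are Byzantine. No similarity between the costs is assumed. Following Su and Vaidya, we seek an exact minimizer of a convex combination of the non-faulty costs in which all but $k$ non-faulty agents receive more than half of the uniform weight. A deterministic algorithm with one output must have $k\ge f$, and it does not exist at all if $n\le(d+1)f$. We ask how many outputs are needed to pass these two barriers.

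We assume broadcast and shared randomness that is independent of the faulty set. For every $1\le k<\min\{f,n-f\}$, we show that a list of $\big(O(\frac fk\log\frac{ef}{k})\big)^{2d}$ points contains such a minimizer with probability at least $1/2$. The bound does not depend on $n$ or on the costs, and it allows a faulty majority. We also prove that its exponent is optimal: for $k\ge d$, the least list size is $(f/k)^{(2+o(1))d}$ as $f/k\to\infty$ and $k/(n-f)\to0$. For scalar costs the upper bound is attained deterministically. In higher dimensions we give a much longer deterministic list, whose size depends only on $d$ and $n/k$.
\end{abstract}

\section{System Model and Problem Formulation}

The agents $\cV=\{1,\dots,n\}$ operate in synchronous rounds. An unknown set $\cF$ of at most $f$ agents is Byzantine, where $1\le f<n$. The remaining agents form the set $\cN$. We assume that Byzantine broadcast is available. It can be implemented on a complete network when $n>3f$ \cite{LSP}; for larger $f$ we assume a broadcast channel.

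A function $h:\R^d\to\R$ is \emph{admissible} if it is convex and continuously differentiable and its set of minimizers is non-empty and compact. Such a function tends to infinity with $\|x\|$. Agent $i$ holds an admissible cost $h_i$. As in the first two algorithms of Su and Vaidya \cite{SV1}, agents may transmit entire functions and compute exactly.

Ideally the agents would minimize $\frac1{|\cN|}\sum_{i\in\cN}h_i$. Su and Vaidya proved that this is impossible, and proposed to count the non-faulty agents that receive substantial weight. Fix an integer $1\le k<n-f$. We call $x\in\R^d$ \emph{$k$-valid} if there is a probability vector $\alpha$ on $\cN$ such that
\begin{equation}\label{eq:valid}
x\in\arg\min\sum_{i\in\cN}\alpha_ih_i
\qquad\text{and}\qquad
\Big|\Big\{i\in\cN:\alpha_i>\frac1{2|\cN|}\Big\}\Big|\ge|\cN|-k .
\end{equation}
This is Problem 3 of \cite{SV1} with $\beta=\frac1{2|\cN|}$ and $\gamma=|\cN|-k$.

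For $d=1$ and $n>3f$, their results say that a deterministic algorithm can output a $k$-valid point exactly when $k\ge f$. In higher dimensions there is a second barrier. For the costs $\|x-z_i\|^2$, a valid point lies in the convex hull of the non-faulty $z_i$, and guaranteeing this requires $n>(d+1)f$ \cite{MHVG}. Both barriers concern a single output. We study the following relaxation.

\begin{center}
\fbox{\parbox{0.85\textwidth}{\textbf{List Problem with parameters $k,L$.} All non-faulty agents must output the same list of at most $L$ points of $\R^d$, and at least one of these points must be $k$-valid.}}
\end{center}

A randomized algorithm has a shared random string. The set $\cF$ and the non-faulty costs are fixed independently of this string, but the faulty agents may read it before they act. Let $L^*$ be the least $L$ for which some randomized algorithm succeeds with probability at least $1/2$, for all admissible costs, all $\cF$ and all faulty behaviors. We write
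\[
\rho=f/k .
\]
The letter $C$ and all implied constants are absolute. Our main results are as follows.

\begin{itemize}
\item (Theorem \ref{thm:main}) If $\rho>1$, then $L^*\le(C\rho\ln(e\rho))^{2d}$, for every $n$ and $d$.
\item (Theorem \ref{thm:lb}) If $2d(k+1)\le n-f$, then $L^*\ge\frac12\big(\frac{\rho}{4d}\big)^{2d}$. In fixed dimension the two bounds differ only by a power of $\ln(e\rho)$.
\item (Corollary \ref{cor}) For $d\le k\le(n-f)/6$ we have $\ln(2L^*)=\Theta\big(1+d\ln(1+\rho)\big)$. If moreover $\rho\to\infty$ and $k/(n-f)\to0$, then $L^*=\rho^{(2+o(1))d}$, uniformly in $d$.
\item (Theorems \ref{thm:scalar} and \ref{thm:det}) For $d=1$ and $\rho>1$, a deterministic list of size $O(\rho^2\ln^2(e\rho))$ suffices. For every $d$ there is a deterministic list whose size depends only on $d$ and $n/k$.
\end{itemize}

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:imp} states the lower bounds. Section \ref{sec:alg} analyzes the randomized algorithm and its deterministic scalar version. Section \ref{sec:det} gives the deterministic algorithm for all dimensions. Extensions appear in Section \ref{sec:ext}, and Section \ref{sec:sum} concludes.

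\section{Related Work}\label{sec:related}

The weight criterion was introduced for scalar costs in \cite{SV1} and developed in \cite{SV3,SVpodc}. For vector arguments, Kuwaranancharoen, Xin and Sundaram \cite{KXS} guarantee convergence to a region that contains the true minimizer. Other works recover the minimizer, exactly or approximately, when the costs are redundant \cite{GV,LGV}. We make no redundancy assumption and keep the exact criterion \eqref{eq:valid}.

List-decodable learning is due to Balcan, Blum and Vempala \cite{BBV}. The closest earlier work on lists is that of Charikar, Steinhardt and Valiant \cite{CSV}, who treat convex optimization with a faulty majority. Their algorithms are efficient and their lists are short in every dimension. Their list guarantee needs strong convexity, and its error grows with a spectral bound on the differences between non-faulty gradients. Liu et al.\ \cite{LiD} analyze list-decodable federated learning for smooth, strongly convex losses and identically distributed data. Our lower bounds show that, for the exact criterion and arbitrary costs, an exponential dependence on $d$ is unavoidable.

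Our randomized algorithm solves many small random subproblems, as RANSAC does \cite{FB}. It weights each subproblem randomly, as in the Bayesian and weighted likelihood bootstraps \cite{Rubin,NR}. The analysis is modeled on sampling arguments for optimization under constraints \cite{CS,Mat,CC}. There an optimum is determined by about $d$ constraints, so deleting a random constraint rarely changes it. The minimizer of a sum depends on every summand, so we compare probability densities instead. The covering argument in Appendix \ref{app:cone} is a form of Micchelli's recurrence for simplex splines \cite{Mic}.

The deterministic algorithm combines two familiar ideas. One is a fixed-point argument of the kind used for supermajority equilibria \cite{Green}. The other is the iterative refinement behind weak regularity lemmas \cite{FK}. Its list is an analogue of a weak $\eps$-net \cite{ABFK}.

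\section{Impossibility Results}\label{sec:imp}

The first bound shows where the exponent $2d$ comes from. In each coordinate, one group of agents pulls to the left and another pulls to the right. If each role can be played by $M$ different groups, the $M^2$ pairs can balance at $M^2$ different places.

\begin{theorem}\label{thm:lb}
The following bounds hold, even if $\frac1{2|\cN|}$ in \eqref{eq:valid} is replaced by any fixed $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $2d(k+1)\le n-f$, then $L^*\ge\frac12\big(\frac{\rho}{4d}\big)^{2d}$.
\item[(b)] If $k\ge d$ and $2\le\lambda\le\frac{n-f}{3k}$, then $L^*\ge2^{-d-1}\big(\frac{\rho}{3\lambda}\big)^{2d(1-1/\lambda)}$.
\end{enumerate}
\end{theorem}

The second bound is useful when $\rho$ is small.

\begin{theorem}\label{thm:lb2}
If $d\le k\le(n-f)/6$, then $L^*\ge\frac12(4/3)^{\lfloor d\min\{\rho,1\}/4\rfloor}$.
\end{theorem}

Both theorems are proved in Appendix \ref{app:lb}. The next section gives the corresponding upper bounds.

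\section{Proposed Algorithms}\label{sec:alg}

\subsection{Algorithm 1: Random Committees}

The algorithm uses a committee size $s$ and a parameter $\theta\in(0,1]$:
\[
(s,\theta)=\Big(2d\Big\lceil\frac n{2f}\Big\rceil,\ \frac1{\ln(e\rho)}\Big)\quad\text{if }\rho>1,
\qquad
(s,\theta)=\Big(2\Big\lceil\frac{432\,dn}k\Big\rceil,\ 1\Big)\quad\text{if }\rho\le1 .
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} for each agent:
\smallskip\hrule
\begin{description}
\item[Step 1:] Broadcast the local cost. Replace every missing or inadmissible cost by $\|x\|^2$.
\item[Step 2:] Using the shared randomness, repeat the following $L$ times independently. Draw agents $i_1,\dots,i_s$ uniformly from $\cV$, scales $c_1,\dots,c_s$ with density $\theta c^{\theta-1}$ on $(0,1]$, and exponential variables $E_1,\dots,E_s$ of mean $1$, all independently. The \emph{candidate} is the minimizer of least norm of $\sum_jc_jE_jh_{i_j}$.
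\item[Step 3:] Output the $L$ candidates.
\end{description}
\hrule\medskip

A small committee has a fair chance of containing no faulty agent. A large non-faulty committee, as we will see, is likely to produce a valid point. We connect these two facts by showing that the density of the candidate grows at most like $m^{(2+3\theta)d}$ with the committee size $m$.

\paragraph{The target set.} Fix $\cN$ and its costs. Put $\mu_i=1/|\cN|$ and $t=k/(24|\cN|)$. Let $W$ be the compact convex set of probability vectors $\alpha$ on $\cN$ with $\sum_i\sqrt{\alpha_i\mu_i}\ge1-t$. Define the closed set
\[
Y=\bigcup_{\alpha\in W}\arg\min\sum_{i\in\cN}\alpha_ih_i .
\]
Every point of $Y$ is $k$-valid. Indeed, $\alpha\in W$ satisfies $\sum_i(\sqrt{\alpha_i}-\sqrt{\mu_i})^2\le k/(12|\cN|)$, and each $i$ with $\alpha_i\le\mu_i/2$ contributes at least $(1-2^{-1/2})^2/|\cN|>1/(12|\cN|)$ to this sum.

Let $X_m$ be the candidate obtained when $m$ agents are drawn uniformly from $\cN$.

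\paragraph{Smoothing.} Let $0<\eps<1$. Convolve $h_i$ with a smooth symmetric probability density of small compact support. This gives a smooth convex $\tilde h_i\ge h_i$, and we can arrange that $\tilde h_i\le h_i+\eps$ on the ball of radius $1/\eps$. Put $h_i^\eps=\tilde h_i+\sqrt\eps\,\|x\|^2$. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from the unit ball, and set
\[
\varphi_j(x)=c_j\big(h^\eps_{i_j}(x)+\eps\ip{\xi_j}{x}\big),\qquad S=(\varphi_1,\dots,\varphi_m).
\]
Let $X_m^\eps$ be the unique minimizer of $\sum_jE_j\varphi_j$, and let
\[
Y^\eps=\Big\{x:\Big\|\sum_{i\in\cN}\alpha_i\nabla h_i^\eps(x)\Big\|\le\eps\ \text{ for some }\alpha\in W\Big\}.
\]

\begin{proposition}\label{prop:limit}
If $\PP(X_m^\eps\in Y^\eps)\ge q$ for all $\eps\in(0,1)$, then $\PP(X_m\in Y)\ge q$.
\end{proposition}

For a $d\times m$ matrix $V$ of rank $d$, let $K(V)=\{w\in\R^m:w\ge0,\ Vw=0\}$. Let $\sigma_V$ be Lebesgue measure on $\ker V$ divided by $\sqrt{\det VV^\top}$. We write $|w|=\sum_jw_j$.

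\begin{proposition}\label{prop:density}
For $m\ge2d$, the point $X_m^\eps$ has density $p_m(x)=\E\,p_S(x)$, where
\[
p_S(x)=\int_{K(V)}\det\Big(\sum_jw_j\nabla^2\varphi_j(x)\Big)e^{-|w|}\,d\sigma_V(w)
\]
and $V$ has columns $v_j=\nabla\varphi_j(x)$.
\end{proposition}

Propositions \ref{prop:limit} and \ref{prop:density} are proved in Appendix \ref{app:smooth}.

\paragraph{Deleting one member.} Fix $x$ and $m>2d$. Almost surely, any $d$ columns of $V$ are linearly independent. Each Hessian is a sum of positive semidefinite matrices of rank one. So the Cauchy--Binet formula gives
\[
\det\Big(\sum_jw_j\nabla^2\varphi_j(x)\Big)=\sum_{|\kappa|=d}b_\kappa w^\kappa,\qquad b_\kappa\ge0,
\]
where $\kappa$ ranges over multi-indices. Define
\[
I_\kappa(V)=\int_{K(V)}w^\kappa e^{-|w|}\,d\sigma_V(w),\qquad F_\kappa=b_\kappa I_\kappa(V),\qquad J_\kappa=\{j:\kappa_j=0\}.
\]
Note that $|J_\kappa|\ge m-d$. Suppose that $F_\kappa>0$. Let $a\in\R^m$ be the mean of the probability measure proportional to $w^\kappa e^{-|w|}d\sigma_V$ on $K(V)$. For $j\in J_\kappa$ put
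\[
r_j=\frac{I_\kappa(V_{-j})}{I_\kappa(V)},\qquad \ell_j=1-a_jr_j ,
\]
where the subscript $-j$ means that index $j$ is deleted. The numbers $a_j,r_j,\ell_j$ depend on $\kappa$. Terms with $F_\kappa=0$ are omitted from all sums and expectations below. Deleting $\varphi_j$ from $S$ sets $w_j=0$ in the determinant, and therefore
\begin{equation}\label{eq:expand}
p_S(x)=\sum_\kappa F_\kappa,\qquad p_{S_{-j}}(x)\ge\sum_{\kappa:\,j\in J_\kappa}r_jF_\kappa .
\end{equation}

\begin{proposition}\label{prop:cone}
We have $a\ge0$, $Va=0$ and $\sum_{j=1}^ma_j=m$. Moreover, $0\le\ell_j\le1$ for $j\in J_\kappa$, and $\sum_{j\in J_\kappa}\ell_j\le d$.
\end{proposition}

The proof is in Appendix \ref{app:cone}. The random scales enter through the next proposition, proved in Appendix \ref{app:scale}.

\begin{proposition}\label{prop:scale}
Let $c$ have density $\theta c^{\theta-1}$ on $(0,1]$. Let $A$ be a positive $C^1$ function on $(0,1]$ with $\E A(c)<\infty$. Suppose that $a(c)=1+cA'(c)/A(c)$ is non-negative and bounded.
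\begin{enumerate}
\item[(a)] $\E[(a-1)A]\ge-\theta\,\E A$.
\item[(b)] If $\chi\ge0$ is a constant with $a\chi\le A$ everywhere, then $\E[(A-\chi)(a-1)]\ge-2\theta\,\E[A-a\chi]$.
\end{enumerate}
\end{proposition}

We now prove the inequality that determines the exponent. Put $\Delta=(2+3\theta)d\le5d$.

\begin{lemma}\label{lem:growth}
For $m>2d$ and almost every $x$, we have $(m-\Delta)\,p_m(x)\le m\,p_{m-1}(x)$.
\end{lemma}

\begin{proof}
Take $x$ with $p_m(x)$ and $p_{m-1}(x)$ finite. By \eqref{eq:expand} and Proposition \ref{prop:cone}, all expectations below are then finite. Fix $\kappa$ and write $J=J_\kappa$.

Let $G$ have columns $v_j/c_j$, and let $b^0_\kappa=b_\kappa/\prod_jc_j^{\kappa_j}$. Neither depends on the scales. The substitution $y_j=c_jw_j$ gives
\[
F_\kappa=b_\kappa^0\int_{K(G)}y^\kappa\prod_{j=1}^m\frac{e^{-y_j/c_j}}{c_j}\,d\sigma_G(y).
\]
Hence the event $F_\kappa>0$ does not depend on the scales, and on this event
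\[
c_j\frac{\partial F_\kappa}{\partial c_j}=(a_j-1)F_\kappa .
\]
For $j\in J$, the quantity $r_jF_\kappa=b_\kappa I_\kappa(V_{-j})$ does not depend on $c_j$.

Condition on all of $S$ except $c_j$, and apply Proposition \ref{prop:scale} to $A=F_\kappa$. For $j\in J$ take $\chi=r_jF_\kappa$, so that $A-a_j\chi=\ell_jF_\kappa\ge0$. After averaging we obtain
\begin{align*}
\E[(a_j-1)F_\kappa]&\ge-\theta\,\E F_\kappa&&(j\notin J),\\
\E[(1-r_j)(a_j-1)F_\kappa]&\ge-2\theta\,\E[\ell_jF_\kappa]&&(j\in J).
\end{align*}
The definition of $\ell_j$ can be rewritten as $r_j=1-(a_j-1)-\ell_j+(1-r_j)(a_j-1)$. Since $\sum_{j=1}^m(a_j-1)=0$, summation over $J$ gives
\[
\sum_{j\in J}r_j=|J|+\sum_{j\notin J}(a_j-1)-\sum_{j\in J}\ell_j+\sum_{j\in J}(1-r_j)(a_j-1).
\]
At most $d$ indices lie outside $J$, and $\sum_{j\in J}\ell_j\le d$. Therefore
\[
\E\Big[F_\kappa\sum_{j\in J}r_j\Big]\ge\big(m-d-\theta d-(1+2\theta)d\big)\E F_\kappa=(m-\Delta)\,\E F_\kappa .
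\]
Sum over $\kappa$, and use \eqref{eq:expand} together with $\E\,p_{S_{-j}}(x)=p_{m-1}(x)$.
\end{proof}

The next inequality has a weaker growth rate, but it gains a factor outside the target set.

\begin{lemma}\label{lem:tilt}
For $m>2d$ and every $x$, we have $p_m(x)\le\big(\frac m{m-2d}\big)^2p_{m-1}(x)$. If $x\notin Y^\eps$, the right side may be multiplied by $1-\theta t/2$.
\end{lemma}

\begin{proof}
Let $u\in\R^d$ be a fixed vector such that $\omega_j=1+\ip u{v_j}>0$ almost surely. By Proposition \ref{prop:cone},
\[
\sum_{j\in J_\kappa}a_j\omega_j\le\sum_{j=1}^ma_j\omega_j=m,
\qquad
\sum_{j\in J_\kappa}\sqrt{a_jr_j}\ge\sum_{j\in J_\kappa}(1-\ell_j)\ge m-2d .
\]
The Cauchy--Schwarz inequality gives $\sum_{j\in J_\kappa}r_j/\omega_j\ge(m-2d)^2/m$. Multiply by $F_\kappa$, sum over $\kappa$, and use \eqref{eq:expand}. Since $\omega_j$ is independent of $S_{-j}$, taking expectations gives
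\begin{equation}\label{eq:tilt}
p_m(x)\le\Big(\frac m{m-2d}\Big)^2\,\E[1/\omega_1]\;p_{m-1}(x).
\end{equation}
The choice $u=0$ proves the first claim.

Now let $x\notin Y^\eps$. The compact convex set $\{\sum_i\alpha_i\nabla h_i^\eps(x):\alpha\in W\}$ is at distance more than $\eps$ from the origin. So there is a unit vector $z$ for which the numbers $\psi_i=\ip z{\nabla h_i^\eps(x)}-\eps$ satisfy
\begin{equation}\label{eq:sep}
\sum_i\alpha_i\psi_i>0\qquad\text{for all }\alpha\in W .
\end{equation}
Consider $R(\lambda)=\sum_i\mu_i/(1+\lambda\psi_i)$ on the interval of $\lambda\ge0$ where all denominators are positive. We claim that $R(\lambda)\le1-t$ for some $\lambda$ in this interval.

\emph{Case (i): all $\psi_i\ge0$.} Let $Z=\{i:\psi_i=0\}$. If $Z$ is non-empty, the uniform distribution on $Z$ is not in $W$, by \eqref{eq:sep}. Thus $\sqrt{\mu(Z)}<1-t$, which also holds if $Z$ is empty. The claim follows because $R(\lambda)\to\mu(Z)$ as $\lambda\to\infty$.

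\emph{Case (ii): some $\psi_i<0$.} Then $R$ tends to infinity at the right end of the interval. Also $R'(0)<0$, since $\mu\in W$. So $R$ has an interior minimizer $\lambda$, at which $\sum_i\mu_i\psi_i/(1+\lambda\psi_i)^2=0$. It follows that
\[
\alpha_i=\frac{\mu_i}{R(\lambda)(1+\lambda\psi_i)^2}
\]
is a probability vector with $\sum_i\alpha_i\psi_i=0$. By \eqref{eq:sep} it is not in $W$. Hence $\sqrt{R(\lambda)}=\sum_i\sqrt{\alpha_i\mu_i}<1-t$, and the claim follows.

Take $u=\lambda z$. Then $\omega_j\ge1+c_j\lambda\psi_{i_j}>0$. By convexity in $c$,
\[
\frac1{1+c\lambda\psi_i}\le1-c+\frac c{1+\lambda\psi_i}\qquad(0\le c\le1).
\]
Since $\E c=\theta/(1+\theta)\ge\theta/2$, we get $\E[1/\omega_1]\le1-\theta t/2$. Now apply \eqref{eq:tilt}.
\end{proof}

\begin{lemma}\label{lem:committee}
For every even $s\ge2d$,
\[
\PP(X_s\in Y)\ge\frac12(5e)^{-4d}\min\Big\{1,\frac{\theta ks}{1732\,d|\cN|}\Big\}^{\Delta}.
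\]
If $s$ is even and $s\ge864\,d|\cN|/(\theta k)$, then $\PP(X_s\in Y)\ge1/2$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:limit}, it suffices to prove both bounds for $X_s^\eps$ and $Y^\eps$. Let $m$ be even with $m\ge36d/(\theta t)=864\,d|\cN|/(\theta k)$. For $m/2<l\le m$ we have $l/(l-2d)\le1+8d/m$. Apply Lemma \ref{lem:tilt} to each such $l$, and integrate over the complement of $Y^\eps$. Since $p_{m/2}$ is a probability density,
\[
\PP(X_m^\eps\notin Y^\eps)\le e^{8d}(1-\theta t/2)^{m/2}\le e^{-d}<\tfrac12 .
\]
This proves the second claim.

Now take the least such $m$, so that $m\le866\,d|\cN|/(\theta k)$. We may assume $s<m$. Put $s'=\max\{s,10d\}$, so that $2\Delta\le s'\le m$. Lemma \ref{lem:tilt} gives $p_{s'}\le\binom{10d}{2d}^2p_s\le(5e)^{4d}p_s$. Lemma \ref{lem:growth} gives, almost everywhere,
\[
p_m\le p_{s'}\exp\Big(\sum_{l=s'+1}^m\frac\Delta{l-\Delta}\Big)\le\Big(\frac{m-\Delta}{s'-\Delta}\Big)^{\Delta}p_{s'}\le\Big(\frac{2m}s\Big)^{\Delta}p_{s'} .
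\]
Integration over $Y^\eps$ proves the first claim.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\le k<n-f$, and let $\cF$ and the admissible non-faulty costs be fixed independently of the shared randomness. Each repetition of Step 2 draws only non-faulty agents and produces a point of $Y$ with probability at least
\[
q=\begin{cases}(C\rho\ln(e\rho))^{-2d}&\text{if }\rho>1,\\[2pt] \frac12e^{-Cd\rho}&\text{if }\rho\le1.\end{cases}
\]
Hence, for $0<\eta<1$, Algorithm 1 with $L=\lceil q^{-1}\ln(1/\eta)\rceil$ solves the List Problem with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
A committee is non-faulty with probability $(|\cN|/n)^s$. Given this event, its candidate has the law of $X_s$, whatever the faulty agents broadcast. If $f\le n/2$, then $(|\cN|/n)^s\ge4^{-sf/n}$.

\emph{Case (i): $\rho\le1$.} Here $f\le k<n-f$, so $f<n/2$. Also $864\,dn/k\le s\le866\,dn/k$. By Lemma \ref{lem:committee}, the success probability is at least $\frac124^{-866d\rho}$.

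\emph{Case (ii): $\rho>1$.} If $f<n/2$, then $dn/f\le s\le2dn/f$. Thus $(|\cN|/n)^s\ge16^{-d}$ and $ks/(d|\cN|)\ge1/\rho$. If $f\ge n/2$, then $s=2d\le\Delta$, and
\[
\Big(\frac{|\cN|}n\Big)^{s}\Big(\frac{ks}{d|\cN|}\Big)^{\Delta}\ge\Big(\frac{2k}n\Big)^{\Delta}\ge\rho^{-\Delta}.
\]
In both situations, Lemma \ref{lem:committee} bounds the success probability below by
\[
\tfrac12\,16^{-d}(5e)^{-4d}\,1732^{-5d}\,(\rho/\theta)^{-(2+3\theta)d}.
\]
Now $\rho/\theta=\rho\ln(e\rho)\le\rho^2$, so $(\rho/\theta)^{3\theta}\le e^6$. This gives the stated $q$.

The success events of the $L$ repetitions are independent, so all of them fail with probability at most $e^{-qL}\le\eta$.
\end{proof}

\begin{corollary}\label{cor}
For $d\le k\le(n-f)/6$, we have $\ln(2L^*)=\Theta(1+d\ln(1+\rho))$. If in addition $\rho\to\infty$ and $k/(n-f)\to0$, then $L^*=\rho^{(2+o(1))d}$, uniformly in $d$.
\end{corollary}

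\begin{proof}
The upper bounds follow from Theorem \ref{thm:main} with $\eta=1/2$. For $\rho\le144$, the first lower bound follows from Theorem \ref{thm:lb2} and $L^*\ge1$. For $\rho>144$, Theorem \ref{thm:lb}(b) with $\lambda=2$ gives $2L^*\ge(\rho/12)^d\ge\rho^{d/2}$. For the asymptotic lower bound, use Theorem \ref{thm:lb}(b) with $\lambda=\min\{\ln\rho,(n-f)/(3k)\}$, which tends to infinity.
\end{proof}

\subsection{Algorithm 2: Scalar Costs without Randomness}

Let $d=1$, and let $q$ be as in Theorem \ref{thm:main}.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2} for each agent:
\smallskip\hrule
\begin{description}
\item[Step 1:] As in Algorithm 1.
\item[Step 2:] Compute the law $Q$ of one candidate of Algorithm 1 for the received costs. Output its quantiles at all levels in $(0,1)$ that are multiples of $q/2$.
\end{description}
\hrule\medskip

\begin{theorem}\label{thm:scalar}
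For $d=1$ and $\rho>1$, Algorithm 2 solves the List Problem deterministically with $L=O(\rho^2\ln^2(e\rho))$.
\end{theorem}

\begin{proof}
Let $x_1<x<x_2$ with $x_1,x_2\in Y$. The combination minimized at $x_1$ has non-negative derivative at $x$, and the one minimized at $x_2$ has non-positive derivative there. Since $W$ is convex, $x\in Y$. Thus $Y$ is a closed interval. Theorem \ref{thm:main} gives $Q(Y)\ge q$, so $Y$ contains one of the at most $2/q$ listed quantiles.
\end{proof}

When $2(k+1)\le n-f$, Theorem \ref{thm:lb}(a) shows that $\Omega(\rho^2)$ points are necessary.

\section{Algorithm 3: A Deterministic List in Any Dimension}\label{sec:det}

Algorithm 1 can be defeated by an adversary that chooses $\cF$ after seeing the committees. Algorithm 3 uses no randomness, at the price of a much longer list. Put $\delta=k/(2n)$ and $\tau=\delta/(d+1)$.

\begin{proposition}\label{prop:fixed}
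For any admissible $h_1,\dots,h_n$ and any probability vector $\pi$ on $\cV$, there is a point $y(\pi)$ with the following property. Whenever $0\le\zeta\le\pi$ and $|\zeta|=\tau$, some $w$ satisfies
\[
0\le w\le\pi-\zeta,\qquad|w|=1-\delta,\qquad\sum_iw_i\nabla h_i(y(\pi))=0 .
\]
\end{proposition}

The proof is in Appendix \ref{app:fixed}.

Consider the sets $\{i:\ip u{\nabla h_i(y(\pi))}>z\}$ with $u\in\R^d$ and $z\in\R$. They form a class of VC dimension at most $d+1$. By Haussler's theorem \cite{Haus}, under any probability measure such a class has a cover of radius $\eps\in(0,1)$ with at most $e(d+2)(2e/\eps)^{d+1}$ sets, where distance is the measure of the symmetric difference. Let $\mathcal H(\pi)$ be such a cover of radius $k\tau/(4n)$, for the average of $\pi$ and the uniform measure on $\cV$. All agents choose $y(\pi)$ and $\mathcal H(\pi)$ by the same fixed rule.

\medskip\hrule\smallskip
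\noindent\textbf{Algorithm 3} for each agent:
\smallskip\hrule
\begin{description}
\item[Step 1:] As in Algorithm 1.
\item[Step 2:] Form a tree of probability vectors whose root is uniform on $\cV$. A node $\pi$ has one child $\pi^H$ for each $H\in\mathcal H(\pi)$, with $\pi^H_i$ proportional to $\pi_i\exp(2\tau\mathbf 1\{i\in H\})$.
\item[Step 3:] Output $y(\pi)$ for all nodes of depth at most $T=\lfloor2\tau^{-2}\ln(n/k)\rfloor$.
\end{description}
\hrule\medskip

\begin{theorem}\label{thm:det}
For all $d$ and $1\le k<n-f$, Algorithm 3 solves the List Problem deterministically with $\ln L=O\big(d^3(n/k)^2\ln^2(2dn/k)\big)$.
\end{theorem}

\begin{proof}
The size bound follows from the depth and the degree of the tree. Let $\mu$ be uniform on $\cN$, and suppose that $y=y(\pi)$ is not $k$-valid. A probability vector $\alpha$ on $\cN$ with $\sum_i(\mu_i-\alpha_i)_+\le\delta$ has at most $k$ entries with $\alpha_i\le\mu_i/2$. Hence none of these vectors satisfies $\sum_i\alpha_i\nabla h_i(y)=0$. By separation, there is $u$ such that $\psi_i=\ip u{\nabla h_i(y)}$ satisfies $\sum_i\alpha_i\psi_i>0$ for all of them.

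We claim that $\mu(\psi>z)>\pi(\psi>z)+\tau$ for some $z$. Otherwise the quantile functions of $\psi$ satisfy $Q_\mu(v)\le Q_\pi(v+\tau)$ for $0<v\le1-\tau$. Let $\zeta$ be the part of $\pi$ of mass $\tau$ on which $\psi$ is smallest. The vector $w$ from Proposition \ref{prop:fixed} gives
\[
\int_0^{1-\delta}Q_\mu\le\int_\tau^{\tau+1-\delta}Q_\pi\le\sum_iw_i\psi_i=0 .
\]
Normalize the part of $\mu$ of mass $1-\delta$ on which $\psi$ is smallest. The resulting $\alpha$ contradicts the choice of $u$, which proves the claim.

The measure $\mu+\pi$ is at most $2n/k$ times the measure used for the cover. So some $H\in\mathcal H(\pi)$ has $\mu(H)-\pi(H)\ge\tau/2$. Hoeffding's lemma then bounds the change in relative entropy:
\[
\mathrm{KL}(\mu\|\pi^H)-\mathrm{KL}(\mu\|\pi)\le-2\tau\big(\mu(H)-\pi(H)\big)+\tau^2/2\le-\tau^2/2 .
\]
At the root, the relative entropy is $\ln(n/|\cN|)\le\ln(n/k)$. If no listed point were $k$-valid, $T+1$ such steps would make it negative, which is impossible.
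\end{proof}

\section{Extensions}\label{sec:ext}

The proof of Theorem \ref{thm:main} differentiates only the smoothed costs. The theorem therefore remains true if differentiability is dropped from the definition of admissibility. Also, in Algorithm 1 only the agents drawn into some committee need to broadcast.

The threshold $\frac1{2|\cN|}$ can be raised to $\frac{1-\zeta}{|\cN|}$ for any fixed $\zeta\in(0,\frac12]$. It suffices to take $t=\zeta^2k/(8|\cN|)$, since $(1-\sqrt{1-\zeta})^2\ge\zeta^2/4$. The constants in Algorithm 1 and Theorem \ref{thm:main} then depend on $\zeta$, and the exponent $2d$ is unchanged.

\section{Summary}\label{sec:sum}

A list of outputs makes exact weighted optimization possible for arbitrary admissible costs, in every dimension and with any fraction of faulty agents. With broadcast and shared randomness independent of the faulty set, the required list size is governed by the number $f/k$ of faults per neglected agent. In the asymptotic range of Corollary \ref{cor}, its optimal exponent is $2d$.

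Two questions remain open. We do not know whether the logarithm in Theorem \ref{thm:main} can be removed. For $d\ge2$, we also do not know whether a deterministic list of size polynomial in $f/k$ exists.

\appendix
\section*{Appendices}

\section{Proofs of Theorems \ref{thm:lb} and \ref{thm:lb2}}\label{app:lb}

In both proofs we fix all $n$ costs, choose $\cF$ at random, and let the faulty agents follow the algorithm. The output list is then independent of $\cF$. If every fixed point of $\R^d$ is $k$-valid with probability at most $p$, a union bound gives $L^*\ge1/(2p)$.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
We treat a fixed threshold $\beta\in(0,1)$; the choice $\beta=1/(2n)$ covers \eqref{eq:valid}. Let $b$ be a positive integer with $2db\le n-f$. Put $M=1+\lfloor f/(2db)\rfloor$ and $g(x)=\operatorname{dist}(x,[-1,M^2]^d)^2$, and choose $\Lambda>\ln(1/\beta)$. For each coordinate $l$ and each $a\in\{0,\dots,M-1\}$, create two groups of $b$ agents, with the respective costs
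\[
e^{\Lambda(x_l-2a)}+g(x)\qquad\text{and}\qquad e^{\Lambda(2Ma-x_l)}+g(x).
\]
This uses $2dMb\le n$ agents. All other agents are non-faulty and have cost $g$. Every cost is admissible.

For each $l$, choose $a_l$ and $a_l'$ uniformly from $\{0,\dots,M-1\}$, all independently. Group $a_l$ of the first kind and group $a_l'$ of the second kind are non-faulty. The other groups are faulty; they contain $2d(M-1)b\le f$ agents in total. The numbers $z_l=a_l+Ma_l'$ are independent and uniform on $\{0,\dots,M^2-1\}$.

Let $x$ be $k$-valid, and put $j=\lfloor k/b\rfloor$. Our choices of $b$ below ensure $j<d$. At most $j$ non-faulty groups have no member of weight above $\beta$. So in at least $d-j$ coordinates $l$, the two non-faulty groups have total weights $A,A'\in(\beta,1]$. The weighted cost is a sum of functions of single coordinates, and in such a coordinate its unique minimizer is
\[
x_l=z_l+\frac{\ln(A'/A)}{2\Lambda}.
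\]
Hence $|x_l-z_l|<1/2$ in at least $d-j$ coordinates. For fixed $x$ this has probability at most $\binom djM^{-2(d-j)}$.

For (a), take $b=k+1$. Then $j=0$ and $M\ge\rho/(4d)$. For (b), take $b=\lceil\lambda k/d\rceil\le3\lambda k/(2d)$. Then $2db\le n-f$, $j\le d/\lambda$ and $M\ge\max\{1,\rho/(3\lambda)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb2}]
Let $b=\lceil2k/d\rceil\le3k/d$. For each coordinate vector $e_l$, create a group of $b$ agents with cost $\|x-e_l\|^2$. The other agents have cost $\|x\|^2$. Let $\cF$ be the union of $j=\lfloor d\min\{\rho,1\}/4\rfloor$ distinct groups chosen uniformly. Then $|\cF|\le f$.

At a $k$-valid point, $x_l$ is the total weight of group $l$. It is zero for faulty groups, and positive for all but at most $k/b\le d/2$ of the other groups. Thus the support of $x$ has at least $d/4$ elements and avoids the faulty groups. For fixed $x$ this has probability at most $(3/4)^j$.
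\end{proof}

\section{Proofs of Propositions \ref{prop:limit} and \ref{prop:density}}\label{app:smooth}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Use the same draws for all $\eps$, and let $\eps\to0$ along a sequence. Let $h$ be the convex combination of the $h_{i_j}$ with weights proportional to $c_jE_j$. Write $x=X_m$ and $y=X_m^\eps$. For small $\eps$, comparing the perturbed objective at $y$ and at $x$ gives
\[
h(y)+\sqrt\eps\,\|y\|^2-\eps\|y\|\le h(x)+\eps+\sqrt\eps\,\|x\|^2+\eps\|x\| .
\]
Since $h(y)\ge h(x)$, this shows that $\limsup\|y\|\le\|x\|$, and then that $h(y)\to h(x)$. As $x$ is the unique minimizer of $h$ of least norm, $X_m^\eps\to X_m$.

With probability at least $q$, we have $X_m^\eps\in Y^\eps$ for infinitely many $\eps$ in the sequence. For these $\eps$, convexity gives $\alpha^\eps\in W$ with
\[
\sum_i\alpha_i^\eps h_i^\eps(z)\ge\sum_i\alpha_i^\eps h_i^\eps(X_m^\eps)-\eps\|z-X_m^\eps\|\qquad\text{for all }z .
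\]
Pass to a subsequence on which $\alpha^\eps$ converges in $W$. Since $h_i^\eps\to h_i$ locally uniformly, the limit shows that $X_m\in Y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:density}]
We first show that, almost surely, $V$ has rank $d$ at every $x$. Fix the agents and the scales. The $d\times m$ matrices of rank less than $d$ form finitely many smooth manifolds of dimension at most $(d-1)(m+1)$. The tuple $(\xi_1,\dots,\xi_m)$ is a smooth function of the pair $(x,V)$. So the tuples for which the rank drops somewhere lie in smooth images of manifolds of dimension at most $d+(d-1)(m+1)$. For $m\ge2d$ this is less than $md$, and these tuples form a null set.

Now fix $S$ outside this null set. The map that sends $w\in(0,\infty)^m$ to the minimizer $x$ of $\sum_jw_j\varphi_j$ is smooth, by the implicit function theorem. Its derivative is $-H^{-1}V$, where $H=\sum_jw_j\nabla^2\varphi_j(x)$ is positive definite. Its Jacobian is therefore $\sqrt{\det VV^\top}/\det H>0$, and its fiber over $x$ is $\{w>0:Vw=0\}$. For almost every pair $(S,x)$, any $d$ columns of $V$ are independent, and then this fiber differs from $K(V)$ by a $\sigma_V$-null set. The vector $(E_1,\dots,E_m)$ has density $e^{-|w|}$. The coarea formula shows that $p_S$ is the conditional density of $X_m^\eps$, and averaging over $S$ completes the proof.
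\end{proof}

\section{Proof of Proposition \ref{prop:cone}}\label{app:cone}

If the columns indexed by a set $B$ form a basis, the coordinates outside $B$ parametrize $\ker V$. In these coordinates
\begin{equation}\label{eq:coords}
d\sigma_V=|\det V_B|^{-1}\prod_{j\notin B}dw_j .
\end{equation}

\paragraph{The integral without a monomial.} Let $U$ be a $d\times M$ matrix, with $M>d+1$, that has rank $d$ after the deletion of any one column. Suppose that $I(U)=\int_{K(U)}e^{-|w|}d\sigma_U>0$. Let $\bar a$ be the mean of the probability measure $e^{-|w|}d\sigma_U/I(U)$ on $K(U)$, and put $\bar r_j=I(U_{-j})/I(U)$.

Clearly $U\bar a=0$. Each $w_j$ can be taken as a free coordinate in \eqref{eq:coords}, so $\bar a_j>0$. Differentiating $\int_{K(U)}e^{-\lambda|w|}d\sigma_U=\lambda^{-(M-d)}I(U)$ at $\lambda=1$ gives $|\bar a|=M-d$.

Fix $j$ and choose $B$ with $j\notin B$. Integrating out the other free coordinates gives a density $g$ of $w_j$ on $[0,\infty)$, with $g(0)=\bar r_j$. Marginals of log-concave functions are log-concave \cite{Pre}, so $g(0)g(y+z)\le g(y)g(z)$ for $y,z\ge0$. Integration over $y$ and $z$ yields
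\begin{equation}\label{eq:one}
\bar a_j\bar r_j\le1 .
\end{equation}

Every $w\in K(U)$ can be written as $w'+\lambda\bar a$, where $\lambda\ge0$, $w'\in K(U)$ and $w'_j=0$ for some $j$. To see this, take $\lambda=\min_jw_j/\bar a_j$. For a given $j$, the map $(w',\lambda)\mapsto w'+\lambda\bar a$ has Jacobian $\bar a_j$ in the coordinates \eqref{eq:coords} with $j\notin B$. Therefore
\[
I(U)\le\sum_j\bar a_jI(U_{-j})\int_0^\infty e^{-\lambda|\bar a|}\,d\lambda=\frac1{M-d}\sum_j\bar a_jI(U_{-j}).
\]
Equivalently,
\begin{equation}\label{eq:sum}
\sum_{j=1}^M(1-\bar a_j\bar r_j)\le d .
\end{equation}

\paragraph{Adding the monomial.} Form $U$ from $V$ by taking $\kappa_j+1$ copies of column $j$, so that $M=m+d$. Consider the map that adds up the coordinates belonging to copies of the same column. The simplex of ways to split $w_j$ into $\kappa_j+1$ non-negative parts has volume $w_j^{\kappa_j}/\kappa_j!$ in its $\kappa_j$ free coordinates. By \eqref{eq:coords}, the map therefore sends $e^{-|w|}d\sigma_U$ on $K(U)$ to $w^\kappa e^{-|w|}d\sigma_V/\prod_j\kappa_j!$ on $K(V)$. The same holds after deleting a column $j\in J_\kappa$.

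Thus $a_j$ is the sum of the entries of $\bar a$ over the copies of $j$. This gives $a\ge0$, $Va=0$ and $|a|=M-d=m$. A column $j\in J_\kappa$ has only one copy, so $a_j=\bar a_j$ and $r_j=\bar r_j$. By \eqref{eq:one}, every term of \eqref{eq:sum} lies in $[0,1]$. Keeping only the terms from $J_\kappa$ proves the claims about $\ell_j$. \qed

\section{Proof of Proposition \ref{prop:scale}}\label{app:scale}

Let $B\ge0$ be a $C^1$ function on $(0,1]$ with $\E B(c)<\infty$ and $\E|cB'(c)|<\infty$. The first condition implies $\liminf_{c\to0}c^\theta B(c)=0$. Integration by parts gives
\begin{equation}\label{eq:parts}
\E[cB']=\theta B(1)-\theta\,\E B\ge-\theta\,\E B .
\end{equation}
Taking $B=A$ proves (a). It also proves (b) when $\chi=0$.

Now let $\chi>0$. Define $B=A-\chi-\chi\ln(A/\chi)$ where $A>\chi$, and $B=0$ elsewhere. Then $B$ is $C^1$, $0\le B\le A$, and
\[
cB'=(A-\chi)_+(a-1).
\]
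Where $A\le\chi$, we have $a\le A/\chi\le1$. Hence $(A-\chi)(a-1)\ge cB'$ everywhere, and it suffices to bound $\E[cB']$ from below. We claim that
\begin{equation}\label{eq:point}
B\le2(A-a\chi)+cB' .
\end{equation}
This is clear where $A\le\chi$. Elsewhere put $y=A/\chi-1>0$ and $z=a-1\in[-1,y]$. Then \eqref{eq:point} reads
\[
y-\ln(1+y)\le2(y-z)+yz .
\]
The right side is affine in $z$. It equals $y+2$ at $z=-1$ and $y^2$ at $z=y$. The left side is at most $\min\{y,y^2\}$, so the claim holds.

Combining \eqref{eq:parts} and \eqref{eq:point} gives $(1+\theta)\,\E[cB']\ge-2\theta\,\E[A-a\chi]$. Since $A-a\chi\ge0$, this proves (b). \qed

\section{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

For each $\zeta$ with $0\le\zeta\le\pi$ and $|\zeta|=\tau$, let $P_\zeta=\{w:0\le w\le\pi-\zeta,\ |w|=1-\delta\}$. Define
\[
\Gamma(x)=\bigcap_\zeta\Big\{\sum_iw_i\nabla h_i(x):w\in P_\zeta\Big\}.
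\]
Any $d+1$ of the sets $P_\zeta$ intersect, because the coordinatewise maximum of $d+1$ such vectors $\zeta$ has mass at most $\delta$. By Helly's theorem, $\Gamma(x)$ is non-empty. It is also convex and compact, and $\Gamma$ has a closed graph.

Choose a ball $B$ centered at the origin so large that, on its boundary, $\ip{\nabla h_i(x)}x\ge h_i(x)-h_i(0)>0$ for all $i$. Choose a ball $B'$ that contains $\Gamma(x)$ for all $x\in B$, and let $\Pi$ be the projection onto $B$. By Kakutani's theorem, the correspondence $(x,v)\mapsto\{\Pi(x-v)\}\times\Gamma(x)$ on $B\times B'$ has a fixed point $(x,v)$.

If $x$ were on the boundary of $B$, then $-v$ would be a non-negative multiple of $x$. This contradicts $\ip vx>0$. So $x$ is an interior point and $v=0$. We take $y(\pi)=x$. \qed

\end{document}
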